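\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Error Analysis of Randomized Tucker Decomposition\\ with Kronecker Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Tucker decomposition of a large tensor can be computed by sketching each unfolding with a randomly signed Kronecker product of subsampled Hadamard matrices.
We give a short proof of the error bound that Minster, Li, and Ballard stated for this method.
The main idea is to discard the Kronecker structure: the sketch contains independently sampled columns, and these, suitably weighted, already suffice.
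Our proof gives the stated failure probability of $1/\beta^2$ per mode, where the original argument supports only $1/\beta$.
It also removes the tensor dimensions from the error factor and eliminates the separate term for truncating the core.
\end{abstract}

\section{Introduction}

The Tucker format compresses a multiway array into a small core and one factor matrix per mode.
Randomized algorithms find each factor by multiplying an unfolding of the array by a random matrix, and Kronecker structure makes this product cheaper.
The main theorem of Minster, Li, and Ballard \cite[Theorem 5.5]{MLB} bounds the error of such an algorithm.
Most of its proof is an entrywise expansion of a Gram matrix that tracks the dependence among the columns of a Kronecker product.

We recall the algorithm in \S\ref{sec:background} and discuss earlier analyses in \S\ref{sec:related}.
Our proof, in \S\ref{sec:error}, starts from the fact that only the range of a sketch matters, so we may drop or rescale its columns.
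Dropping all but the ``diagonal'' columns of the Kronecker product leaves an independent sample.
Rescaling them reduces the error bound to the positive definiteness of one sum of independent matrices.
A single telescoping sum then passes from matrices to tensors and accounts for the truncation of the core.

We obtain the theorem with its stated hypotheses, constants, and probability, as a consequence of a stronger bound.
The stated probability needs more than the argument in \cite{MLB}, whose use of Markov's inequality gives $1/\beta$ instead of $1/\beta^2$.
In \S\ref{sec:comparison} we explain this point and show that diagonal columns reduce the entrywise expansion to one line.

\section{Background}\label{sec:background}

\subsection{Tensor notation}
Let $\T X\in\R^{n_1\times\dots\times n_d}$ with $d\ge2$.
We write $X_{(j)}$ for its mode-$j$ unfolding, which has $n_j$ rows and $n_j^\oslash=\prod_{k\ne j}n_k$ columns.
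The tensor $\T X\times_jA$ has mode-$j$ unfolding $AX_{(j)}$.
For vectors, matrices, and tensors alike, $\|\cdot\|$ is the Euclidean (Frobenius) norm.
Singular values $\sigma_i$ are listed in decreasing order and padded with zeros.

\subsection{Randomized HOSVD with Kronecker Sketches}\label{sec:alg}
Fix target ranks $r_j\ge1$ and sketch sizes $\ell_j=r_j+p$.
Given matrices $\Omega_j\in\R^{n_j^\oslash\times\ell_j}$, the algorithm \cite[Alg.~4.4]{MLB} proceeds as follows.
\begin{enumerate}
\item For each $j$, let $\hat U_j$ be the orthonormal factor in a thin QR factorization of $X_{(j)}\Omega_j$.
\item Form the core $\T G=\T X\times_1\hat U_1^\top\cdots\times_d\hat U_d^\top$.
\item For $j=1,\dots,d$, let $V_j$ hold $r_j$ leading left singular vectors of $G_{(j)}$, and replace $\T G$ by $\T G\times_jV_j^\top$. This is the sequentially truncated HOSVD \cite{VVM}.
\item Set $U_j=\hat U_jV_j$ and return $\T T=\T G\times_1U_1\cdots\times_dU_d$.
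\end{enumerate}
We use the random model of \cite[(5.2)]{MLB}.
Each $n_k$ is a power of two, and $H_k$ consists of $s_k$ distinct, uniformly chosen columns of the Walsh--Hadamard matrix of order $n_k$, scaled by $n_k^{-1/2}$.
The $H_k$ are independent, and
\[
\Omega_j=D_j\bigotimes_{k\ne j}H_k,\qquad \ell_j=\prod_{k\ne j}s_k .
\]
The diagonal matrix $D_j$ has independent uniform signs and is independent of the $H_k$.
As in \cite{MLB}, it is not itself a Kronecker product.
We assume no independence between different $\Omega_j$.

\subsection{Probabilistic Tools}
We import one general inequality \cite[Lemma 3.4]{Tropp12}, a consequence of Lieb's concavity theorem.
If $A_1,\dots,A_s$ are independent copies of a bounded random symmetric matrix $A$, then
\begin{equation}\label{eq:laplace}
\E\tr e^{A_1+\dots+A_s}\le\tr\big[(\E e^{A})^s\big].
\end{equation}
We also use a standard moment comparison.
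If $V\in\R^{n\times r}$ has orthonormal columns, $\omega$ is a vector of independent uniform signs, and $g\in\R^r$ is an independent standard Gaussian vector, then
\begin{equation}\label{eq:moments}
\E\|V^\top\omega\|^{2k}=\frac{\E(\omega^\top Vg)^{2k}}{(2k-1)!!}\le\E\|g\|^{2k}=r(r+2)\cdots(r+2k-2).
\end{equation}
For the inequality, fix $g$, expand the power, and bound the even moments of each sign by those of a standard Gaussian.

\section{Related Work}\label{sec:related}

We draw on two lines of earlier work, on tensor sketches and on column sampling for matrices.

\paragraph{Tensor Sketches}
Che, Wei, and Yan \cite{CWY} analyzed Tucker approximation with Kronecker products of subsampled Fourier transforms.
The closest work to ours is \cite{MLB}, which treats the Hadamard case by a second-moment argument of the kind used in \cite{WLRT}.
Our passage from matrices to tensors is the telescoping argument of Vannieuwenhoven, Vandebril, and Meerbergen \cite{VVM}, applied to the sketching and truncation stages together.
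The diagonal columns of a Kronecker product form a Khatri--Rao product.
Dimension-free bounds for Khatri--Rao sketches with independent columns appear in \cite{CEMT,SVB}, with unspecified constants; our columns are independent only after conditioning on the signs.
Extracting an independent sample from a product sample goes back to Hoeffding's treatment of $U$-statistics \cite{Hoeffding}.

\paragraph{Column Sampling}
The algebra in Theorem~\ref{thm:matrix} is the usual structural bound for the range finder \cite{BDM,HMT}.
Weighting columns so that their leading part is large in every direction while their trailing part is small in Frobenius norm is the dual-set idea of Boutsidis, Drineas, and Magdon-Ismail \cite{BDM}.
Here the weights appear only in the proof.
Conditioning on the signs and then applying a matrix Laplace transform follows Tropp \cite{Tropp11}.
For rank one we use the Paley--Zygmund argument instead.

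\section{Error Analysis}\label{sec:error}

We first show that the range of a matrix sketch contains a good approximation of rank at most the target rank.
We then show that the algorithm does at least as well as these approximations combined.

\subsection{Matrix Bound}

\paragraph{Random Matrix}
Consider one sketch $\Omega=D(H_1\otimes\dots\otimes H_q)\in\R^{n\times\ell}$, with $D=\operatorname{diag}(\xi_a)$, and put $s=\min_ks_k$.
When indexed by bit strings, a Walsh--Hadamard matrix has entries $(-1)^{a\cdot t}$, and a Kronecker product concatenates the strings.
The columns of $\sqrt n\,\Omega$ are therefore the vectors
\[
\omega(t)=\big(\xi_a(-1)^{a\cdot t}\big)_a ,
\]
with $t$ ranging over the product of the $q$ sets of sampled indices.

We may generate $H_k$ by drawing independent uniform indices until $s_k$ distinct ones have appeared.
For $i\le s$, let $t_i$ concatenate the $i$th draws of the $q$ factors.
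Then \emph{$t_1,\dots,t_s$ are independent and uniform, and each $\omega(t_i)$ is a column of $\sqrt n\,\Omega$}.
This is all we need from the Kronecker structure.

\paragraph{Notation}
Given $X\in\R^{m\times n}$, let $V\in\R^{n\times r}$ hold $r$ leading right singular vectors.
Put $X_2=X(I-VV^\top)$ and $\tau^2=\|X_2\|^2=\sum_{i>r}\sigma_i^2(X)$.
For a uniform index $t$, define
\[
y=V^\top\omega(t),\qquad z=\|X_2\,\omega(t)\|^2/\tau^2,
\]
with $z=0$ if $\tau=0$, and let $y_i,z_i$ be the values at $t_i$.
Write $\E_t$ for expectation over $t$ with $D$ fixed.
Orthogonality of the Hadamard matrix gives $\E_t\,\omega(t)\omega(t)^\top=I$, so for every $D$,
\begin{equation}\label{eq:isotropy}
\E_t\,yy^\top=I,\qquad \E_t\,z\le1 .
\end{equation}
Thus $yy^\top-\delta zI$ is positive definite on average whenever $\delta<1$.
The next lemma, proved in Appendix~\ref{app:weights}, transfers this property to a weighted sample.

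\begin{lemma}\label{lem:weights}
Suppose that $\alpha,\beta>1$ satisfy
\begin{equation}\label{eq:hyp}
s\ge\frac{\alpha^2\beta}{(\alpha-1)^2}\,(r^2+r),
\end{equation}
and put $\delta=(1+\sqrt\alpha)^{-2}$.
With probability at least $1-1/\beta^2$, there are weights $w_1,\dots,w_s\ge0$ for which $\sum_iw_i(y_iy_i^\top-\delta z_iI)$ is positive definite.
\end{lemma}

\begin{remark}\label{rem:tight}
The probability is close to sharp, which is why the proof must keep track of constants.
Take $q=r=1$, $s=7$, and $V=\frac12(1,1,1,1,0,\dots,0)^\top$.
If $\xi_1\xi_2\xi_3\xi_4=1$, then $y=0$ for three quarters of the indices $t$.
As $n\to\infty$, the probability that $V^\top\Omega=0$ tends to $\frac12(\frac34)^7>0.066$, while \eqref{eq:hyp} allows $1/\beta^2$ to approach $\frac4{49}<0.082$.
\end{remark}

\begin{theorem}\label{thm:matrix}
Let $\alpha,\beta>1$ satisfy \eqref{eq:hyp}.
With probability at least $1-1/\beta^2$, there is a matrix $B$ of rank at most $r$, with columns in the range of $X\Omega$, such that
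\[
\|X-B\|^2\le\big(1+(1+\sqrt\alpha)^2\big)\,\tau^2 .
\]
\end{theorem}

\begin{proof}
Take the weights from Lemma~\ref{lem:weights}, let $\Psi$ have columns $\sqrt{w_i}\,\omega(t_i)$, and put $Y=V^\top\Psi$.
The lemma says that $\lambda_{\min}(YY^\top)>\delta\sum_iw_iz_i$, so in particular $YY^\dagger=I$.
The matrix $B=X\Psi Y^\dagger V^\top$ has the required rank and range, and $X-B=X_2-X_2\Psi Y^\dagger V^\top$.
These two terms are orthogonal because $X_2V=0$. Hence
\[
\|X-B\|^2\le\tau^2+\frac{\|X_2\Psi\|^2}{\lambda_{\min}(YY^\top)}
=\tau^2+\frac{\tau^2\sum_iw_iz_i}{\lambda_{\min}(YY^\top)}\le(1+1/\delta)\,\tau^2 .\qedhere
\]
\end{proof}

\subsection{Tensor Bound}

The step from matrices to tensors is deterministic.

\begin{lemma}\label{lem:telescope}
For each $j$, let $B_j$ have rank at most $r_j$ and columns in the range of $\hat U_j$.
Then $\|\T X-\T T\|^2\le\sum_j\|X_{(j)}-B_j\|^2$.
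\end{lemma}

\begin{proof}
Put $\hat P_j=\hat U_j\hat U_j^\top$ and $P_j=U_jU_j^\top$.
Apply $\hat P_1,\dots,\hat P_d,P_1,\dots,P_d$ to $\T X$ in turn, each in its own mode.
Since $P_j\hat P_j=P_j$, the result is $\T T$, and it is an orthogonal projection of $\T X$.
So $\|\T X-\T T\|^2=\|\T X\|^2-\|\T T\|^2$ is the sum of the $2d$ losses in squared norm.

Just before $\hat P_j$ is applied, the mode-$j$ unfolding is $X_{(j)}R$ for some orthogonal projector $R$.
As $\hat P_jB_j=B_j$, this step loses at most $\|(I-\hat P_j)(X_{(j)}-B_j)\|^2$.

Just before $P_j$ is applied, the unfolding is $\hat P_jX_{(j)}R'$ for another orthogonal projector $R'$.
Up to isometries on both sides, this is the unfolding of the current core, so $P_j$ truncates it optimally to rank $r_j$.
Comparing with $B_jR'$ shows that this step loses at most $\|\hat P_j(X_{(j)}-B_j)\|^2$.
The two bounds add up to $\|X_{(j)}-B_j\|^2$.
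\end{proof}

We can now prove the main result. The bound \eqref{eq:mlb} is \cite[Theorem 5.5]{MLB}.

\begin{theorem}\label{thm:tensor}
Let $\T T$ be the output of the algorithm in \S\ref{sec:alg}, and put $\tau_j^2=\sum_{i>r_j}\sigma_i^2(X_{(j)})$.
Suppose that, for each $j$, the numbers $\alpha_j,\beta_j>1$ satisfy \eqref{eq:hyp} with $r=r_j$ and $s=\min_{k\ne j}s_k$.
Then, with probability at least $1-\sum_j1/\beta_j^2$,
\begin{align}
\|\T X-\T T\|&\le\bigg(\sum_{j=1}^d\big(1+(1+\sqrt{\alpha_j})^2\big)\tau_j^2\bigg)^{1/2}\label{eq:new}\\
&\le\bigg(\sum_{j=1}^d\Big(1+\frac{\alpha_jn_j^\oslash}{\ell_j}\Big)\tau_j^2\bigg)^{1/2}
+\bigg(\sum_{j=1}^d\sum_{i=r_j+1}^{\ell_j}\sigma_i^2(X_{(j)})\bigg)^{1/2}.\label{eq:mlb}
\end{align}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:matrix}, a union bound over the modes, and Lemma~\ref{lem:telescope} give \eqref{eq:new}.

To compare the two bounds, fix a mode, drop the index $j$, and write $n=n_j^\oslash\ge\ell$.
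By \eqref{eq:hyp}, $r/\ell\le\frac12(1-1/\alpha)\le1-1/\sqrt\alpha$.
Hence $f(x)=\sqrt{\alpha x/\ell}+\sqrt{(\ell-r)/(x-r)}$ satisfies
\[
2\sqrt x\,f'(x)=\sqrt{\frac\alpha\ell}-\sqrt{\frac{(\ell-r)x}{(x-r)^3}}\ge\sqrt{\frac\alpha\ell}-\frac{\sqrt\ell}{\ell-r}\ge0\qquad(x\ge\ell),
\]
and $f(n)\ge f(\ell)=1+\sqrt\alpha$.
The unfolding has at most $n$ nonzero singular values, in decreasing order, so $\eta^2:=\sum_{i=r+1}^{\ell}\sigma_i^2\ge\frac{\ell-r}{n-r}\tau^2$.
Therefore $(1+\sqrt\alpha)\tau\le\tau\sqrt{\alpha n/\ell}+\eta$.
Now \eqref{eq:mlb} follows from the triangle inequality in $\R^{2d}$ for the vectors $\big(\tau_j,\,\tau_j(\alpha_jn_j^\oslash/\ell_j)^{1/2}\big)_j$ and $(0,\eta_j)_j$.
\end{proof}

\subsection{Comparison with Previous Work}\label{sec:comparison}

The expansion in \cite[Appendix D]{MLB} bounds the mean of $\|M-I\|^2$ by $(r^2+r)/s$, where $M=\frac n\ell V^\top\Omega\Omega^\top V$.
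Diagonal columns give this estimate at once.
By symmetry, $M$ is the conditional expectation of $\frac1s\sum_iy_iy_i^\top$ given $D$ and the sets of sampled indices.
Jensen's inequality, \eqref{eq:isotropy}, and \eqref{eq:moments} then yield
\[
\E\|M-I\|^2\le\frac{\E\|yy^\top-I\|^2}{s}=\frac{\E\|y\|^4-r}{s}\le\frac{r^2+r}{s}.
\]
In \cite{MLB}, the probability of exceeding $\beta$ times this bound is taken to be at most $1/\beta^2$, but Markov's inequality gives $1/\beta$.
What follows under \eqref{eq:hyp} is that $\lambda_{\min}(M)\ge1/\alpha$ with probability at least $1-1/\beta$.
Taking $\Psi=\Omega$ in the proof of Theorem~\ref{thm:matrix} and applying Lemma~\ref{lem:telescope} then gives \eqref{eq:mlb}, even without its second term, with probability at least $1-\sum_j1/\beta_j$.

So the conclusion supported by the original argument needs neither \eqref{eq:laplace} nor our appendices.
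We use them to reach the stated probability, and they also give the dimension-free bound \eqref{eq:new}.
We neither use nor prove the intermediate results \cite[Lemma 5.1 and Theorem 5.3]{MLB} with failure probability $1/\beta^2$.

\section{Conclusions and Future Work}

The error bound for randomized HOSVD with Kronecker sketches follows from $\min_ks_k$ independently sampled columns of each sketch.
It holds with a factor independent of the tensor dimensions, and truncating the core adds nothing to it.
The hypothesis \eqref{eq:hyp} still asks for much larger subranks than those used in the experiments of \cite{MLB}.
Explaining those experiments, and treating sign matrices that are themselves Kronecker products, are natural next steps.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Let $F$ be the probability that no suitable weights exist, and put $\varepsilon=1-1/\alpha$.
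By \eqref{eq:hyp}, it suffices to show that $\sqrt F\le(r^2+r)/(s\varepsilon^2)$.
We condition on $D$, so that the pairs $(y_i,z_i)$ are independent, and average over $D$ at the end.
Note that $\delta<\frac14$.
The one-variable inequalities \eqref{eq:s1}--\eqref{eq:s4} are checked in Appendix~\ref{app:scalar}.

\paragraph{The case $r\ge2$}
Let $\mu=\E_t\|y\|^6$, and define $\theta>0$ by $\theta^2\mu=72/5$.
Give each column the weight $w$ determined by $e^{w\delta z}=c:=1+\theta\delta z$, with $w=\theta$ if $z=0$.
Since $\ln c\ge1-1/c$, we have $cw\ge\theta$.
By concavity, $c(1-e^{-wx})\ge1-e^{-cwx}\ge1-e^{-\theta x}$ for $x\ge0$.
With \eqref{eq:s2}, the matrix $A=-w(yy^\top-\delta zI)$ therefore satisfies
\[
e^A=cI-\frac{c\,(1-e^{-w\|y\|^2})}{\|y\|^2}\,yy^\top\preceq(1+\theta\delta z)I-\frac{yy^\top}{\sqrt{\|y\|^4+\mu/9}},
\]
where the terms in $yy^\top$ are zero if $y=0$.

Let $x_1,\dots,x_r$ be orthonormal eigenvectors of $\E_te^A$, with eigenvalues $1-\lambda_k>0$.
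Put $\mu_k=\E_t(x_k^\top y)^2\|y\|^4$, so that $\sum_k\mu_k=\mu$.
By \eqref{eq:isotropy}, $(x_k^\top y)^2$ is a probability density with respect to the law of $t$.
Jensen's inequality and the bound $\theta^2(\mu_k+\mu/9)\le16$ give
\[
\lambda_k\ge\frac1{\sqrt{\mu_k+\mu/9}}-\theta\delta\ge\frac{1-4\delta}{\sqrt{\mu_k+\mu/9}}.
\]
Let $A_i$ be the value of $A$ at $t_i$.
If our weights fail, then $\sum_iA_i$ has a nonnegative eigenvalue, so $\tr e^{\sum_iA_i}\ge1$.
By Markov's inequality, \eqref{eq:laplace}, and \eqref{eq:s1}, the conditional probability of this event is at most
\[
\sum_{k=1}^r(1-\lambda_k)^s\le\frac4{e^2s^2}\sum_{k=1}^r\frac1{\lambda_k^2}\le\frac{4(1+r/9)\,\mu}{e^2s^2(1-4\delta)^2}.
\]
By \eqref{eq:moments}, $\E\mu\le r(r+2)(r+4)$. Thus
\[
\frac{(1+r/9)\,\E\mu}{(r^2+r)^2}\le\Big(\frac1r+\frac19\Big)\frac{r+2}{r+1}\cdot\frac{r+4}{r+1}\le\frac{44}{27},
\]
since each factor decreases in $r$.
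As $\frac4{e^2}\cdot\frac{44}{27}<0.883<(\frac{16}{17})^2$, inequality \eqref{eq:s3} gives
\[
\sqrt F\le\frac{16}{17}\cdot\frac{r^2+r}{s(1-4\delta)}\le\frac{r^2+r}{s\varepsilon^2}.
\]

\paragraph{The case $r=1$}
One column with $y^2>\delta z$ suffices.
Let $\lambda$ be the conditional probability of this inequality, and let $\kappa=\E_ty^4$.
By \eqref{eq:isotropy} and Cauchy--Schwarz,
\[
1-\delta\le\E_t(y^2-\delta z)\le\E_t\big[y^2\,\mathbf 1_{\{y^2>\delta z\}}\big]\le\sqrt{\kappa\lambda}.
\]
Hence $\frac1\lambda-\frac12\le(\kappa-\frac12+\delta)/(1-\delta)^2$.
We claim that $\E(\kappa-\frac12)^2\le2.7^2$.
Given this, \eqref{eq:s1}, the triangle inequality in $L^2$, and \eqref{eq:s4} yield the required bound
\[
\sqrt F\le\big(\E(1-\lambda)^s\big)^{1/2}\le\frac2{es}\cdot\frac{2.7+\delta}{(1-\delta)^2}\le\frac2{s\varepsilon^2}.
\]

To prove the claim, let $v_a$ be the entries of $V$, and put $u_a=v_a^2$ and $S_k=\sum_au_a^k$, so that $S_1=1$.
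With addition of bit strings modulo two,
\[
\kappa=\sum_{a+b+c+f=0}v_av_bv_cv_f\,\xi_a\xi_b\xi_c\xi_f .
\]
If two indices agree, so do the other two, and these terms total $3-2S_2$.
The remaining sign monomials are orthonormal with mean zero, and each occurs $24$ times.
So the variance of $\kappa$ is $24\sum u_au_bu_cu_f$, summed over ordered quadruples of distinct indices with sum zero.
For fixed $a\ne b$, the map $c\mapsto f$ permutes the other indices, so $\sum_cu_cu_f\le S_2-u_a^2-u_b^2$.
Consequently
\begin{align*}
\E(\kappa-\tfrac12)^2&\le(\tfrac52-2S_2)^2+24\,(S_2-S_2^2-2S_3+2S_4)\\
&=\tfrac{25}4+(2S_2-8S_2^2)+12(S_4-S_2^2)+12\sum_au_a^2(1-u_a)(1-3u_a)\\
&\le\tfrac{25}4+\tfrac18+0+\tfrac89<2.7^2 .
\end{align*}
For the last sum we used that $u(1-u)(1-3u)$ is at most $u(1-2u)^2\le\frac2{27}$ on $[0,\frac13]$ and is nonpositive on $[\frac13,1]$. \qed

\section{Scalar Inequalities}\label{app:scalar}

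For $0<\lambda\le1$, $x\ge0$, and $\delta,\varepsilon$ as above,
\begin{align}
(1-\lambda)^s&\le\tfrac4{e^2s^2}\big(\tfrac1\lambda-\tfrac12\big)^2,\label{eq:s1}\\
1-e^{-x}&\ge x\big/\sqrt{x^2+8/5},\label{eq:s2}\\
\tfrac{16}{17}\,\varepsilon^2&\le1-4\delta,\label{eq:s3}\\
(2.7+\delta)\,\varepsilon^2&\le e\,(1-\delta)^2.\label{eq:s4}
\end{align}

For \eqref{eq:s1}, combine $-\ln(1-\lambda)\ge\sum_{k\ge1}\lambda^k/2^{k-1}=(\frac1\lambda-\frac12)^{-1}$ with $x^2e^{-x}\le4/e^2$.

Inequality \eqref{eq:s2} says that $\frac85(e^x-1)^2-x^2(2e^x-1)\ge0$.
For $k\ge6$, the coefficient of $x^k/k!$ is $\frac85(2^k-2)-2k(k-1)>0$.
The lower terms sum to $\frac{x^2}{15}\big(x(x-2)^2+3x^2-10x+9\big)\ge0$.

For \eqref{eq:s3}, put $u=\alpha^{-1/2}$, so that $\varepsilon=1-u^2$ and $1-4\delta=(1-u)(1+3u)/(1+u)^2$. It then suffices to note that
\[
\tfrac{17}{16}(1+3u)-(1-u)(1+u)^4=u^5+(3u^2+4u)(u-\tfrac13)^2+\tfrac1{144}(48u^2-37u+9)>0 .
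\]

For \eqref{eq:s4}, the bound $1/\delta\ge\alpha+3$ gives $1/\alpha-\delta\ge3\delta^2$, so $1-\delta\ge\varepsilon(1+3\delta^2)$.
Finally, $e(1+6\delta^2)\ge2.7+\frac1{64}+16\delta^2\ge2.7+\delta$.

\end{document}
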